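\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{remark}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{myas}{Assumption}
\newtheorem{myrem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Packet Size versus Transmission Interval in Self-triggered Control of Nonlinear Input-Affine Systems under Small Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long a plant can run between transmissions when each packet carries $N$ held control samples. The plant is smooth and input-affine with an unstable equilibrium. Its state must stay in a bounded set, and its long-run average cost must be small. For disturbances of size $w\to0$, we write the best average interval as $\ln(1/w)/\Lambda_N$. Under a generic condition at the equilibrium and a no-return condition on the drift, we prove a dichotomy. It is governed by the mean $\Lambda$ of the $k$ largest real parts of the eigenvalues of the linearization, where $k$ counts the modes that controlled maneuvers can interchange with the fastest one. If $\Lambda\le0$, then $\Lambda_N$ has exact order $1/N$, so the interval grows linearly with the packet size. If $\Lambda>0$, then $\Lambda_N$ converges to $\Lambda$ exponentially fast, and no faster than exponentially when one of those $k$ modes is stable. With equally spaced samples, the constant never falls below the largest real part. The lower bounds hold for all causal triggering rules.
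\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{networked} control loop runs open between two transmissions. Event-triggered and self-triggered controllers try to make these open stretches long, the former by monitoring the state and the latter by predicting it \cite{tab,anta}. When the plant is unstable and disturbed, there is a limit to what either can achieve.

Such limits have mainly been studied in terms of bits. The data rate needed for local stabilization is determined by the unstable eigenvalues of the linearization \cite{nair}. There is a formula for the invariance of hyperbolic control sets \cite{dk}, and a lower bound for a class of partially hyperbolic sets \cite{kd}. The information carried by triggering times is analyzed in \cite{khoj}, and nonlinear rate--cost trade-offs in \cite{atay}. For linear plants, optimal sampling schedules are studied in \cite{antunes}.

Hashimoto, Adachi and Dimarogonas \cite{had} consider a different resource. In their self-triggered model predictive controller, a packet contains $N$ input values together with adaptively selected hold lengths. Their transmission interval increases with $N$ \cite[Remark~6, Table~II]{had}. Under a disturbance of size $w$, however, their triggering test contains the term $(w/L_\phi)(e^{L_\phi\Delta}-1)$, where $\Delta$ is the interval and $L_\phi$ is a Lipschitz constant \cite[Remark~5]{had}. The test therefore certifies at most $\Delta=\ln(1/w)/L_\phi+O(1)$, whatever $N$ is. A finer analysis under disturbances is left open there. This raises the question behind their design: how much can a larger packet lengthen the interval, and does the selection of the hold lengths matter?

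Linearization suggests a discouraging answer. For a linear plant the prediction error does not depend on the input. It grows at the rate $\lambda_1$, the largest real part of an eigenvalue, so no packet lasts much longer than $\ln(1/w)/\lambda_1$.

The contribution of this paper is to show that nonlinear plants obey a different law, and to find its dependence on $N$. We require a state constraint and a small long-run average cost, and write the best interval as $\ln(1/w)/\Lambda_N$ for $w\to0$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the real parts of the eigenvalues. We define an index $k$ by a reachability property of the plant and put
\[
\Lambda=(\lambda_1+\dots+\lambda_k)/k .
\]
For smooth plants that satisfy a generic condition at the equilibrium (Assumption~\ref{as2}) and whose drift does not return to it (Assumption~\ref{as3}), Theorem~\ref{main} gives the following.
\begin{itemize}
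\item If $\Lambda\le0$, then $\lambda_1/N\le\Lambda_N\le C/N$ for large $N$. Samples can replace transmissions without limit, although the equilibrium is unstable.
\item If $\Lambda>0$, then $0\le\Lambda_N-\Lambda\le Ce^{-cN}$ for large $N$. If also $\lambda_k<0$, the difference has an exponential lower bound. Coming within $\varepsilon$ of the limit then takes a number of samples of exact order $\ln(1/\varepsilon)$.
\item With equally spaced samples, the best constant is $\lambda_1$ for every $N>n$. Any gain over the linear prediction thus requires unequal hold lengths.
\end{itemize}
For generic plants with at least two inputs and a large enough input bound, we show that $k=n$. The sign of the trace of the linearization then decides between the two regimes. To our knowledge, two-sided estimates in $N$ have not been obtained before.

The gain comes from short maneuvers that leave the equilibrium and return with the components of the prediction error permuted. Averaging of growth rates is familiar from vibrational control \cite{meerkov} and stabilization by noise \cite{acw}. Sending a fast direction onto a slow one is an idea of Ma\~n\'e, developed in \cite{bv}. The closest result to our formula for $\Lambda$ is \cite[Theorem~3]{bm}. It expresses the least growth rate of products from small perturbations of a set of matrices through the exterior power at the first index of domination. In our problem the matrices must be produced by inputs, the packet size bounds the number of maneuvers, and the error is not infinitesimal.

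There are two main difficulties. First, the maneuvers must balance the growth rates exactly, and they must be timed so that neither fresh disturbances nor nonlinear terms spoil the balance. When $\Lambda>0$, this leads to hold lengths that increase and then decrease geometrically. Second, a lower bound must allow for nonlinear folding of the set of possible states. We handle this with Yomdin's reparametrization method \cite{yomdin}.

Section~II formulates the problem. Section~III constructs the maneuvers, and Section~IV selects the sampling intervals. Section~V proves the lower bounds and the main theorem. Section~VI treats a pendulum and multi-input plants, and Section~VII concludes.

\section{Problem Formulation}
\subsection{Notations}
We write $\|\cdot\|$ for Euclidean and operator norms, and $\B(r)$ for the closed ball of radius $r$ about the origin. The $j$th exterior power of a matrix $M$ is $\wedge^jM$, and $\|\wedge^jM\|\le\|M\|^j$. With the standard basis $e_1,\dots,e_n$, put $\zeta_j=e_1\wedge\dots\wedge e_j$. The leading $j\times j$ minor of $M$ is
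\[
\mu_j(M)=\langle\wedge^jM\zeta_j,\zeta_j\rangle .
\]
A \textit{monomial} matrix is a permutation matrix times an invertible diagonal matrix, and the permutation is its \textit{pattern}. The letter $C$ denotes constants that may change from line to line and do not depend on $w$ or on the time horizon.

\subsection{System Definition}
The plant is
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u+d,\qquad x(0)=0,
\end{equation}
where $x\in\R^n$, $u\in\U=\B(u_{\max})\subset\R^m$, and $d$ is measurable with $\|d(t)\|\le w\le1$. The state must stay in a bounded open set $\X$ containing the origin. The \textit{cost} of a trajectory on a time interval is the integral of a stage cost $F(x,u)$.

Let $A=Df(0)$ and $B=g(0)$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the real parts of the eigenvalues of $A$, and put $S_j=\lambda_1+\dots+\lambda_j$.

\begin{myas}\label{as1}
The maps $f,g$ are $C^\infty$, $f(0)=0$, $(A,B)$ is controllable, and $\lambda_1>0$. The function $F$ is continuous on $\overline{\X}\times\U$, zero at $(0,0)$, and positive elsewhere.
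\end{myas}

After a cut-off outside $\overline{\X}$, we may take $f$ and $g$ compactly supported. Let $L$ bound the Jacobian $\partial_x(f(x)+g(x)u)$ for $u\in\U$. Along a trajectory, $\Phi(t,s)$ denotes the transition matrix of this Jacobian. Thus $\|\Phi(t,s)\|\le e^{L|t-s|}$ and $|\lambda_i|\le L$.

\subsection{Transmission Policies}
A \textit{packet} consists of values $v_1,\dots,v_N\in\U$ and lengths $\delta_1,\dots,\delta_{N-1}>0$. The plant holds $v_i$ for time $\delta_i$, in order, and then holds $v_N$. A new packet overrides the current one. The packet is \textit{equally spaced} if $\delta_1=\dots=\delta_{N-1}$.

A \textit{policy} assigns to each disturbance a locally finite set of transmission times containing $0$, and a packet for each of these times. It must be causal: disturbances that agree on $[0,t]$ give the same times and packets in $[0,t]$. This covers periodic, self-triggered and event-triggered rules with arbitrary memory.

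A policy is \textit{$(w,\gamma)$-admissible} if, for every disturbance, the state stays in $\X$ and
\[
\limsup_{T\to\infty}\frac1T\int_0^TF(x,u)\,{\rm d}t\le\gamma .
\]
Let $\nu(T)$ count the transmissions in $[0,T]$. The least worst-case transmission rate is
\[
R_N(w,\gamma)=\inf\ \sup_d\ \limsup_{T\to\infty}\nu(T)/T,
\]
where the infimum is over admissible policies and $\inf\emptyset=\infty$.

\begin{mydef}
Put
\begin{align*}
\underline\Lambda_N&=\lim_{\gamma\downarrow0}\ \liminf_{w\downarrow0}\ R_N(w,\gamma)\ln(1/w),\\
\overline\Lambda_N&=\lim_{\gamma\downarrow0}\ \limsup_{w\downarrow0}\ R_N(w,\gamma)\ln(1/w).
\end{align*}
A statement about $\Lambda_N$ is asserted for both numbers. We write $\Lambda_N^{\rm eq}$ when only equally spaced packets are allowed.
\end{mydef}

The outer limits exist by monotonicity. A linear change of state coordinates changes the disturbance bound by a bounded factor, so it does not affect these numbers.

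\subsection{Loops and the Exchange Index}
A \textit{loop} is a piecewise constant input in $\U$, of finite duration, whose undisturbed trajectory runs from $0$ to $0$ inside $\X$. Its \textit{monodromy} is the transition matrix over the whole loop. The set $\Gamma$ of monodromies is closed under multiplication. It contains $e^{At}$ for $t\ge0$, which comes from the \textit{rest} $u=0$.

Call $j$ a \textit{gap index} if $\lambda_j>\lambda_{j+1}$ or $j=n$. For such $j$, let $E_j^+$ and $E_j^-$ be the invariant subspaces of $A$ belonging to the first $j$ and the last $n-j$ eigenvalues.

\begin{mydef}\label{defk}
The \textit{exchange index} $k$ is the smallest gap index such that
\[
ME_k^+\cap E_k^-=\{0\}\quad\text{for all }M\in\Gamma .
\]
We put $\Lambda=S_k/k$ and $\Lambda_+=\max\{\Lambda,0\}$.
\end{mydef}

Thus $k$ marks the first spectral gap across which no loop carries a fast direction onto a slow one. It depends on $\X$ and $\U$ as well as on $f$ and $g$.

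Let $g_i$ be the columns of $g$. For a small input $v$, write $x\approx\xi$ and $\Phi(t,0)\approx(I+Y)e^{At}$. To first order,
\begin{equation}\label{lift}
\begin{aligned}
\dot\xi&=A\xi+Bv,\\
\dot Y&=AY-YA+D^2f(0)[\xi,\cdot\,]+\textstyle\sum_iv_iDg_i(0).
\end{aligned}
\end{equation}
Let $\M=\{AY-YA:Y\in\R^{n\times n}\}$. If $A$ has simple eigenvalues, these are the real matrices with zero diagonal in a complex eigenbasis.

\begin{myas}\label{as2}
The eigenvalues of $A$ are simple, and only conjugate ones share a real part. The linear system \eqref{lift} can reach from zero every point $(0,Y)$ with $Y\in\M$.
\end{myas}

\begin{myas}\label{as3}
For every $\rho>0$ there is $\delta>0$ such that each absolutely continuous curve in $\X$ with $\|\dot x-f(x)\|\le\delta$ that starts and ends in $\B(\delta)$ stays in $\B(\rho)$.
\end{myas}

Assumptions~\ref{as1} and~\ref{as2} are in force in Sections III--V. Assumption~\ref{as3} is used only where it is named.

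\begin{myrem}[\textit{Genericity of Assumption~\ref{as2}}]
The assumption holds for an open dense set of $(A,B,D^2f(0),Dg(0))$. Indeed, the reachable points of \eqref{lift} with $\xi=0$ form a subspace invariant under $Y\mapsto AY-YA$. So it suffices that \eqref{lift} be controllable after the diagonal of $Y$ in the eigenbasis is discarded, which is an open condition.

For density, perturb the eigenvalues $\chi_a$ of $A$ so that all the numbers $\chi_a$ and $\chi_a-\chi_b$, $a\ne b$, are distinct. Make $(A,g_1(0))$ controllable. By the Hautus test, it remains to ensure for $a\neq b$ that the $(a,b)$ entry, in the eigenbasis, of
\[
D^2f(0)\big[((\chi_a-\chi_b)I-A)^{-1}g_1(0),\cdot\,\big]+Dg_1(0)
\]
is nonzero. A small change of $Dg_1(0)$ achieves this. Linear plants with $n\ge2$ do not satisfy the assumption.
\end{myrem}

\begin{myrem}[\textit{Meaning of Assumption~\ref{as3}}]\label{remchain}
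This assumption excludes maneuvers that the drift performs by itself, such as homoclinic orbits, which would use no samples. It holds if $f$ has finitely many zeros in $\overline{\X}$ and some continuous function strictly decreases along all nonconstant orbits of $f$ there. Indeed, if it failed, a Hausdorff limit of returning curves would be a connected, internally chain transitive set with more than one point. Such a set must consist of equilibria \cite[Proposition~6.4]{benaim}, a contradiction.
\end{myrem}

\section{Deriving balanced loops}
In this section we build loops of any large duration $T$ that use a fixed number of samples and have monodromy of norm $O(e^{\Lambda T})$. We start with two local facts.

\begin{mylem}\label{local}
There is $\tau>0$ with the following properties.
\begin{enumerate}
\item[(i)] For $y$ near $0$, there are inputs of duration $\tau$, with $n$ equal holds, that steer the undisturbed plant from $y$ to $0$ and from $0$ to $y$.
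\item[(ii)] For $Y\in\M$ near $0$, there is a loop of duration $\tau$, with $n+n^2$ holds, whose monodromy is $G(Y)e^{A\tau}$, where $G(Y)=I+Y+O(\|Y\|^2)$.
\end{enumerate}
The input values are smooth in $y$ or $Y$ and vanish at zero.
\end{mylem}
\begin{IEEEproof}
A controllable linear system remains controllable under sampling with any sufficiently small period \cite[Section~3.4]{sontag}. Applied to $(A,B)$, this and the implicit function theorem give (i).

Apply the same fact to \eqref{lift} on its reachable subspace. The map from the $n+n^2$ input values to $(x(\tau),\Phi(\tau,0)e^{-A\tau}-I)$ then has derivative at zero onto that subspace. Its first component is a submersion, so the values that give loops form a manifold near zero. The derivative of the second component maps the tangent space of this manifold onto a space containing $\M$. Restricting to a suitable submanifold gives (ii).
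\end{IEEEproof}

Choose real coordinates in which $A$ is block diagonal, with blocks of size one or two ordered by decreasing real part. Then
\[
A=H+\Omega,\qquad H=\diag(\lambda_1,\dots,\lambda_n),
\]
where $\Omega$ commutes with $H$. It vanishes on blocks of size one. On a block of size two it is traceless, with $\Omega^2=-\omega^2I$ and $\omega>0$. By a shear in each such block, we make the two diagonal entries of $\Omega$ nonzero. We use these coordinates from now on. For a gap index $j$, the intersection $ME_j^+\cap E_j^-$ is trivial exactly when $\mu_j(M)\ne0$.

\begin{mylem}\label{diag}
After possibly swapping the two coordinates within some blocks, the following hold.
\begin{enumerate}
\item[(i)] There is an unbounded set $\mathcal T\subset[\tau,\infty)$ with bounded gaps such that, for $t\in\mathcal T$, a rest of duration $t-\tau$ followed by a loop from Lemma~\ref{local}(ii) has monodromy $D_te^{Ht}$. Here $D_t$ is diagonal with $\|D_t\|\le2$, and the trajectories lie in a fixed compact subset of $\X$.
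\item[(ii)] $\Gamma$ contains a matrix $Z=\diag(z_1,\dots,z_n)$ with $z_1>\dots>z_n>0$.
\item[(iii)] There is a neighborhood $\mathcal O$ of $I$ such that, for all $P,P'\in\mathcal O$, some diagonal $D$ satisfies $PDP'\in\Gamma$.
\end{enumerate}
\end{mylem}
\begin{IEEEproof}
The space $\M$ is the annihilator, under the trace form, of the matrices commuting with $A$. It has codimension $n$. It is described by $\tr Y=0$ on every diagonal block, together with $\tr(Y\Omega)=0$ on every block of size two. Since $\Omega$ has nonzero diagonal entries on the latter, $\M$ contains no nonzero diagonal matrix. Hence
\begin{equation}\label{split}
\R^{n\times n}=\M\oplus\{\text{diagonal matrices}\}.
\end{equation}
By the implicit function theorem, for $P,R$ in a small open neighborhood $\mathcal O_0$ of $I$, the equation
\[
G(Y)=PDR^{-1}
\]
has a smooth solution with $Y\in\M$ small and $D=D(P,R)$ diagonal and near $I$. A rest of duration $t-\tau$ followed by the loop of $Y$ has monodromy
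\begin{equation}\label{pdr}
P\,D(P,R)\,R^{-1}e^{\Omega t}e^{Ht}.
\end{equation}

The closure of $\{e^{\Omega t}\}$ is a compact group. So this curve returns with bounded gaps to every neighborhood of each of its points. Take $\mathcal T=\{t\ge\tau:e^{\Omega t}\in\mathcal O_0\}$, $P=I$ and $R=e^{\Omega t}$. This proves (i).

Differentiation gives $D(I,e^{\Omega s})=I+s\Omega_0+O(s^2)$, where $\Omega_0$ is the diagonal component of $\Omega$ in \eqref{split}. On a block of size two, $\tr\Omega_0=0$ and $\tr(\Omega_0\Omega)=-2\omega^2\neq0$. So for small $s>0$, the two entries of $D(I,e^{\Omega s})$ in each such block differ. Choose a large $t\in\mathcal T$ with $e^{\Omega t}$ close to $e^{\Omega s}$. Then $D_te^{Ht}$ has distinct positive entries, which decrease from block to block. Ordering the coordinates within blocks gives (ii).

For (iii), fix $t\in\mathcal T$ and use \eqref{pdr} with $R=e^{At}(P')^{-1}e^{-Ht}$. This matrix lies in $\mathcal O_0$ when $P'$ is near $I$.
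\end{IEEEproof}

The next lemma turns the qualitative condition in Definition~\ref{defk} into an exact permutation of the coordinate axes. Its proof follows the pattern of the theory of semigroups acting on flag manifolds \cite{smt}.

\begin{mylem}\label{cycle}
$\Gamma$ contains a monomial matrix $\Pi$ whose pattern permutes $1,\dots,k$ cyclically and fixes the other indices.
\end{mylem}
\begin{IEEEproof}
By the Bruhat decomposition, each $M\in\Gamma$ can be written as $M=P_-QP_+$, with $P_-$ lower unitriangular, $Q$ monomial and $P_+$ upper unitriangular. Since $\mu_i(M)=\mu_i(Q)$, the pattern of $Q$ preserves $\{1,\dots,i\}$ exactly when $\mu_i(M)\ne0$.

We first show that $\Gamma$ contains a monomial matrix with the pattern of $Q$. With $Z$ from Lemma~\ref{diag}(ii),
\[
Z^qMZ^q=P_{-,q}\,(Z^qQZ^q)\,P_{+,q}\in\Gamma,
\]
where $P_{-,q}=Z^qP_-Z^{-q}$ and $P_{+,q}=Z^{-q}P_+Z^q$ tend to $I$ as $q\to\infty$. For large $q$, Lemma~\ref{diag}(iii) gives elements $DP_{-,q}^{-1}$ and $P_{+,q}^{-1}D'$ of $\Gamma$. Multiplying by them on the left and right yields $DZ^qQZ^qD'\in\Gamma$, as required.

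Now fix $j<k$. Some $M\in\Gamma$ has $\mu_j(M)=0$. If $j$ is a gap index, this follows from the minimality of $k$. Otherwise $j$ and $j+1$ form a block, and $\mu_j(e^{At})$ changes sign on $[0,\pi/\omega]$.

Arbitrarily near $M$ there is $M'$ with $\mu_j(M')=0$ and $\mu_i(M')\ne0$ for all $i\ne j$. To see this, parametrize the set $\{\mu_j=0\}$ by writing the leading block as a product of a $j\times(j-1)$ and a $(j-1)\times j$ matrix. Then $\prod_{i\ne j}\mu_i$ is a polynomial in these factors and the remaining entries. It is nonzero at the matrix of the transposition $(j,j+1)$, hence on a dense set.

Write $M'=MP$ with $P\in\mathcal O$. By Lemma~\ref{diag}(iii), $M'D=M(PD)\in\Gamma$ for some diagonal $D$. The only permutation that preserves $\{1,\dots,i\}$ exactly for $i\ne j$ is $(j,j+1)$. So $\Gamma$ contains a monomial matrix with this pattern. The product of these matrices over $j=1,\dots,k-1$ is the required $\Pi$. If $k=1$, take $\Pi=Z$.
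\end{IEEEproof}

\begin{mylem}\label{balanced}
There are constants $N_1$, $C$, $K$ and, for every large $T$, a loop $\ell_T$ of duration $T$ with at most $N_1$ holds, such that:
\begin{enumerate}
\item[(i)] its trajectory $\bar x$ lies in a fixed compact subset of $\X$ and has cost at most $C$;
\item[(ii)] if $\ell_T$ is applied to the disturbed plant from a state $y$, then
\begin{align}
\max_{0\le t\le T}\|x(t)-\bar x(t)\|&\le e^{KT}(\|y\|+w),\label{dev}\\
\|x(T)\|&\le Ce^{\Lambda T}\|y\|+e^{KT}(\|y\|^2+w).\label{rec}
\end{align}
\end{enumerate}
\end{mylem}
\begin{IEEEproof}
Fix a loop with monodromy $\Pi$ and duration $T_\Pi$. Choose $t\in\mathcal T$ with $0\le T-k(t+T_\Pi)\le C$. Run the loop of Lemma~\ref{diag}(i) and then the loop of $\Pi$. Do this $k$ times, and rest for the remaining time. This defines $\ell_T$ and proves (i).

The matrix $(\Pi D_te^{Ht})^k$ is diagonal. Each of the first $k$ axes visits each of the first $k$ positions once, so the first $k$ entries are $O(e^{S_kt})$. The other entries are $O(e^{k\lambda_it})$ with $\lambda_i\le\Lambda$. Hence the monodromy of $\ell_T$ has norm at most $Ce^{\Lambda T}$.

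The undisturbed flow over $[0,T]$ has first derivatives at most $e^{LT}$ and second derivatives at most $CTe^{3LT}$. The disturbance changes the state by at most $wTe^{LT}$. For a large $K$, these bounds and Taylor's formula give (ii).
\end{IEEEproof}

\section{Choosing sampling intervals}
A packet will contain several loops $\ell_T$, and \eqref{rec} shows how to choose their durations. Early in the packet, a loop must be short enough that the new disturbance term $e^{KT}w$ does not exceed the error already present. Late in the packet the error is larger, and a loop must be short enough to control the quadratic term. The following choice meets both requirements.

\medskip
\noindent\textit{Algorithm 1 (Selection of the packet)}: Let $N\ge n+2N_1$.
\begin{enumerate}
\item Put $r=\lfloor(N-n)/(2N_1)\rfloor$ and $\alpha=1+\Lambda_+/K$. Define
\[
T_i=T_{2r+1-i}=\alpha^{i-1}T_1,\qquad 1\le i\le r,
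\]
and $\Delta=T_1+\dots+T_{2r}$, where $T_1$ is fixed by
\begin{equation}\label{T1}
\Lambda_+\Delta+3KT_1=\ln(1/w).
\end{equation}
\item At a transmission, measure the state. Send the $n$ samples of Lemma~\ref{local}(i) that steer it to $0$, followed by the samples of $\ell_{T_1},\dots,\ell_{T_{2r}}$.
\item Transmit again after time $\tau+\Delta$.
\end{enumerate}

\begin{mylem}\label{upper}
For fixed $N\ge n+2N_1$ and $\gamma>0$, Algorithm~1 is $(w,\gamma)$-admissible for all small $w$. Consequently
\begin{equation}\label{ub}
\Lambda_N\le\Lambda_++\frac{3K}{2(1+\alpha+\dots+\alpha^{r-1})}.
\end{equation}
\end{mylem}
\begin{IEEEproof}
By \eqref{T1}, $T_1\to\infty$ as $w\to0$. Put $t_i=T_1+\dots+T_i$ and $t_0=0$. Summing the geometric series gives $KT_i=KT_1+\Lambda_+t_{i-1}$ for $i\le r$. By symmetry, for all $i$,
\begin{equation}\label{whit}
KT_i\le KT_1+\Lambda_+\min\{t_{i-1},\,\Delta-t_i\}.
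\end{equation}

Suppose that the measured state is in a small fixed ball about $0$. The steering phase then stays in $\X$ and ends at a state $y_0$ with $\|y_0\|\le Cw$. Let $y_i$ be the state after the $i$th loop. We claim that
\begin{equation}\label{ind}
\|y_i\|\le C_i\,w\,e^{KT_1+\Lambda_+t_i},
\end{equation}
with $C_i$ independent of $w$. Assume this for $i-1$. By \eqref{whit} and \eqref{T1},
\begin{equation}\label{small}
e^{KT_i}(\|y_{i-1}\|+w)\le(C_{i-1}+1)e^{-KT_1},
\end{equation}
which is at most $1$ for small $w$. Hence \eqref{rec} and \eqref{whit} give
\[
\|y_i\|\le(Ce^{\Lambda_+T_i}+1)\|y_{i-1}\|+we^{KT_1+\Lambda_+t_{i-1}},
\]
and \eqref{ind} follows.

By \eqref{dev} and \eqref{small}, the distance from the nominal loops tends to zero uniformly as $w\to0$. So the state stays in $\X$, and it is again in the small ball at the next transmission. The steering phase and the nominal loops have bounded total cost, while $\Delta\to\infty$. Since $F$ is uniformly continuous, the average cost tends to zero. The transmission rate is at most $1/\Delta$, and dividing \eqref{T1} by $\Delta$ gives \eqref{ub}.
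\end{IEEEproof}

\begin{myrem}[\textit{Role of the excursions}]
Algorithm~1 moves the state away from the origin for a bounded time in each transmission interval. It makes the average cost small, but it does not confine the state to a small terminal region as in \cite{had}. Excursions are needed for any improvement on $\lambda_1$. If $\X$ and $\U$ are small enough, the Jacobian stays near $A$, and a cone about $E_j^+$ is invariant for the first gap index $j$. Then $k=j$ and $\Lambda=\lambda_1$, so Theorem~\ref{main} below gives $\Lambda_N\ge\lambda_1$.
\end{myrem}

\section{Optimality analysis}
We now bound the rate of an arbitrary policy from below. The first step reduces the problem to a single packet. A \textit{tail} is the input generated by a packet from some moment on, with that moment taken as time $0$. It has at most $N$ holds. A pair consisting of an initial state and a tail is \textit{$(w,\gamma,t)$-safe} if, for every disturbance, the trajectory stays in $\X$ on $[0,t]$ and has cost at most $\gamma t$ there.

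\begin{mylem}\label{rounds}
Let $\lambda_*>0$. Suppose that for every $\varepsilon>0$ there is $\gamma_0>0$ such that, for all small $w$ and all large $t$, the existence of a $(w,\gamma_0,t)$-safe pair implies
\[
\ln(1/w)\ge(\lambda_*-\varepsilon)t .
\]
Then $\Lambda_N\ge\lambda_*$. The same holds for $\Lambda_N^{\rm eq}$ with tails of equally spaced packets.
\end{mylem}
\begin{IEEEproof}
Let $2\varepsilon<\lambda_*$ and $t=\ln(1/w)/(\lambda_*-2\varepsilon)$. For small $w$, no pair is safe. Given a $(w,\gamma)$-admissible policy, we build a disturbance in rounds. At the start of a round, choose a disturbance that violates safety for the current state and tail. Apply it until the next transmission or for time $t$, whichever comes first. Causality makes this construction consistent. The rounds do not accumulate, because transmissions are locally finite.

The policy keeps the state in $\X$, so a round of full length $t$ costs more than $\gamma_0t$. Every shorter round ends with a transmission. Hence
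\[
T\le t\,(\nu(T)+1)+\frac1{\gamma_0}\int_0^TF(x,u)\,{\rm d}s .
\]
It follows that $R_N(w,\gamma)\ge(1-\gamma/\gamma_0)/t$. Let $w$, $\gamma$ and $\varepsilon$ tend to zero in this order.
\end{IEEEproof}

Safety bounds the spread of the trajectories. The next lemma converts this into a bound on derivatives, for two starting times along one trajectory.

\begin{mylem}\label{yom}
For every $\varepsilon>0$, the following holds for small $\gamma$, large $t$ and all $w\in(0,1]$. Given a $(w,\gamma,t)$-safe pair and $s_0,s_1\in[0,t-1]$, there is a disturbance that vanishes outside $[s_0,s_0+1]\cup[s_1,s_1+1]$ and along whose trajectory
\[
\max\{\|\Phi(t,s_0)\|,\|\Phi(t,s_1)\|\}\le e^{\varepsilon t}/w .
\]
\end{mylem}

The proof is in the Appendix. In the other direction, maneuvers cannot undo the growth of $k$-dimensional volume.

\begin{mylem}\label{barrier}
There are $\delta_0>0$ and $\kappa\in(0,1/2]$ such that
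\[
|\mu_k(\Psi)|\ge2\kappa\|\wedge^k\Psi\|
\]
for the transition matrix $\Psi$ of every undisturbed trajectory in $\X$, with piecewise constant input, that starts and ends in $\B(\delta_0)$.
\end{mylem}
\begin{IEEEproof}
For $k=n$, take $\kappa=1/2$. Let $k<n$. For $M\in\Gamma$ and $P,P'\in\mathcal O$, Lemma~\ref{diag}(iii) gives diagonal matrices with $(DP')M(PD')\in\Gamma$. By the definition of $k$, we get $\mu_k(P'MP)\ne0$.

Close the given trajectory to a loop by Lemma~\ref{local}(i). Its monodromy is $M=V'\Psi V$, where $V,V'\to e^{A\tau}$ as $\delta_0\to0$. We have
\[
e^{A\tau}P'\Psi Pe^{A\tau}=\big[e^{A\tau}P'(V')^{-1}\big]M\big[V^{-1}Pe^{A\tau}\big].
\]
If $\delta_0$ is small and $P,P'$ lie in a fixed smaller neighborhood of $I$, both brackets lie in $\mathcal O$. Since $e^{A\tau}$ preserves $E_k^+$ and $E_k^-$, it follows that $\mu_k(P'\Psi P)\ne0$. In particular,
\[
h(Y,Y')=\det\left(\begin{bmatrix}I&Y'\end{bmatrix}\Psi\begin{bmatrix}I\\Y\end{bmatrix}\right)
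\]
has no zero on a fixed cube about the origin. Here $Y$ and $Y'$ have sizes $(n-k)\times k$ and $k\times(n-k)$.

The function $h$ is affine in each entry of $Y$ and $Y'$. An affine function without zeros on a symmetric interval is at most twice its central value in modulus. Hence $|h|\le2^{2k(n-k)}|\mu_k(\Psi)|$ on the cube.

On the other hand, $h$ pairs $\wedge^k\Psi$ with two $k$-vectors whose coordinates are, up to sign, the minors of all sizes of $Y$ and of $Y'$. These minors are linearly independent polynomials, so each family of $k$-vectors spans $\wedge^k\R^n$. The maximum of $|h|$ on the cube is therefore a norm of $\wedge^k\Psi$. Equivalence of norms finishes the proof.
\end{IEEEproof}

For $z\in\wedge^j\R^n$, write $z_\circ=\langle z,\zeta_j\rangle$, and define the cone
\[
\mathcal C_j=\{z:\|z-z_\circ\zeta_j\|\le\kappa|z_\circ|\}.
\]
Given $p\ge1$ and $c_0>0$, a \textit{window} is an interval $[ip,(i+1)p]\subset[0,t]$ with $i$ an integer. It is \textit{quiet} if the cost on it is at most $c_0$.

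\begin{mylem}\label{growth}
For every $\varepsilon>0$ there are $p$ and $c_0$ such that, for small $\gamma$ and large $t$, every trajectory of a $(w,\gamma,t)$-safe pair has the following properties.
\begin{enumerate}
\item[(i)] Let $j$ be a gap index and $[s_0,s_1]$ a union of quiet windows. Then $z=\wedge^j\Phi(s_1,s_0)\zeta_j$ lies in $\mathcal C_j$, and $\|z\|\ge e^{S_j(s_1-s_0)-\varepsilon t}$.
\item[(ii)] Let $[s,s+p]$ be a quiet window, and let $d=0$ on $[s+p,t]$. Then for $z\in\mathcal C_k$,
\[
\|\wedge^k\Phi(t,s)z\|\ge e^{S_k(t-s)-\varepsilon t}\|z\| .
\]
\item[(iii)] Let Assumption~\ref{as3} hold, let $\theta>0$, and let $\gamma,w$ be small depending also on $\theta$. If every hold that meets $(a,b)\subset[0,t]$ occupies time at least $\theta t$ within $[0,t]$, then all windows in $[a+\theta t,b-\theta t]$ are quiet.
\end{enumerate}
\end{mylem}
\begin{IEEEproof}
For a gap index $j$, the matrix $e^{-S_jp}\wedge^je^{Ap}$ tends to the orthogonal projection onto $\zeta_j$ as $p\to\infty$. Fix $p$ large, with $\ln(2/\kappa)\le\varepsilon p/2$. The speed of the state is bounded, and $F$ is positive away from $(0,0)$. So as $c_0\to0$, both $\sup\|x\|$ and $\int\|u\|$ over a quiet window tend to zero. Its transition matrix $\Theta$ then tends to $e^{Ap}$.

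We may therefore choose $p$ and then $c_0$ so that, on every quiet window, the state lies in $\B(\delta_0)$ and
\begin{equation}\label{win}
\wedge^j\Theta z\in\mathcal C_j,\qquad|(\wedge^j\Theta z)_\circ|\ge\tfrac12e^{S_jp}|z_\circ|
\end{equation}
whenever $|z_\circ|\ge\kappa\|z\|/2$. All vectors in $\mathcal C_j$ meet this condition. Iterating \eqref{win} proves (i).

For (ii), consider the piece of trajectory between two successive quiet windows in $[s,t]$. Let $\sigma\ge0$ be its duration and $\Psi$ its transition matrix. Lemma~\ref{barrier} applies. For $z\in\mathcal C_k$, the vector $z'=\wedge^k\Psi z$ thus satisfies
\[
|z'_\circ|\ge\kappa\|\wedge^k\Psi\|\,|z_\circ|\ge\max\big\{\tfrac\kappa2\|z'\|,\ \kappa e^{-kL\sigma}|z_\circ|\big\}.
\]
So \eqref{win} applies on the next quiet window. After the last quiet window, norms shrink at rate at most $kL$. The time in $[s,t]$ outside quiet windows is at most $p(1+\gamma t/c_0)$. Multiplying the estimates and using $|S_k|\le kL$, we find that the logarithm of the growth factor is at least
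\[
S_k(t-s)-\varepsilon t/2-2kLp(1+\gamma t/c_0)-\ln2 .
\]
This proves (ii) for small $\gamma$ and large $t$.

For (iii), choose $\rho$ such that $pF(x,u)\le c_0$ when $\|x\|,\|u\|\le\rho$. Take $\delta$ from Assumption~\ref{as3}. Each input value $v$ used on $(a,b)$ has $\min_xF(x,v)\le\gamma/\theta$. For small $\gamma$ and $w$, this gives $\|v\|\le\rho$ and $\|g(x)v+d\|\le\delta$. We may suppose that $b-a\ge2\theta t$. Each of $[a,a+\theta t]$ and $[b-\theta t,b]$ contains a time at which $F\le\gamma/\theta$, and hence $x\in\B(\delta)$. The state stays in $\B(\rho)$ between these two times, which proves (iii).
\end{IEEEproof}

We can now state the main result.

\begin{mythm}\label{main}
Let Assumptions~\ref{as1} and~\ref{as2} hold, let $k$ be the exchange index, and let $\Lambda=(\lambda_1+\dots+\lambda_k)/k$.
\begin{enumerate}
\item[(i)] There are $C,c>0$ such that, for all large $N$,
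\begin{align*}
\Lambda_N&\le C/N&&\text{if }\Lambda\le0,\\
\Lambda\le\Lambda_N&\le\Lambda+Ce^{-cN}&&\text{if }\Lambda>0.
\end{align*}
\end{enumerate}
If Assumption~\ref{as3} also holds, then for every $N\ge1$:
\begin{enumerate}
\item[(ii)] $\Lambda_N^{\rm eq}\ge\lambda_1$, with equality when $N>n$.
\item[(iii)] $\Lambda_N\ge\lambda_1/N$.
\item[(iv)] Suppose that $\Lambda>0>\lambda_k$. Let $q$ be the number of positive $\lambda_i$, and put $\beta=S_q-S_k>0$. Then
\[
\Lambda_N\ge\Lambda+\frac{\beta}{4k}\Big(\frac{\beta}{8S_q}\Big)^{N-1}.
\]
\end{enumerate}
\end{mythm}
\begin{IEEEproof}
The upper bounds in (i) follow from \eqref{ub}, since $\alpha=1$ for $\Lambda\le0$ and $\alpha>1$ for $\Lambda>0$.

For the lower bounds we use Lemma~\ref{rounds}. Fix a small $\varepsilon>0$, and take $p,c_0$ from Lemma~\ref{growth}. Consider a $(w,\gamma,t)$-safe pair with $\gamma,w$ small and $t$ large. Put $W=e^{\varepsilon t}/w$. To obtain a lower bound $\lambda_*$, it suffices to show
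\[
\ln W\ge(\lambda_*-C\varepsilon)t
\]
with $C$ depending only on the plant and on $N$.

\textit{Lower bound in (i).} Take the disturbance of Lemma~\ref{yom} with $s_0=s_1=0$. It vanishes after time $1\le p$. The first quiet window starts at a time $s\le p\gamma t/c_0\le\varepsilon t$. By Lemma~\ref{growth}(ii),
\[
e^{S_k(t-s)-\varepsilon t}\le\|\Phi(t,s)\|^k\le(e^{Ls}W)^k .
\]
Hence $\ln W\ge(\Lambda-C\varepsilon)t$.

\textit{Proof of (ii).} Let the tail come from an equally spaced packet with spacing $\delta$. We claim that every hold meeting $(N\varepsilon t,(1-\varepsilon)t)$ occupies time at least $\varepsilon t$ within $[0,t]$. If $\delta\le\varepsilon t$, the final hold covers this interval. If $\delta>\varepsilon t$, such a hold either occupies time $\delta$ or extends to an end of $[0,t]$. This proves the claim.

Use the same disturbance as in (i). By Lemma~\ref{growth}(iii), there is a union $[s,s']$ of quiet windows with $s'-s\ge(1-(N+4)\varepsilon)t$. The first gap index $j$ has $S_j=j\lambda_1$, so Lemma~\ref{growth}(i) gives
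\[
e^{\lambda_1(s'-s)-\varepsilon t}\le\|\Phi(s',s)\|\le e^{L(t-s'+s)}W .
\]
Thus $\ln W\ge(\lambda_1-C\varepsilon)t$, and $\Lambda_N^{\rm eq}\ge\lambda_1$.

If $N>n$, send the $n$ steering samples followed by the value $0$. After the steering phase, $\|x\|\le Cw$. While $x$ is small, a norm adapted to $A$ grows at most at rate $\lambda_1+\varepsilon$, with a forcing term $Cw$. So $\|x\|\le Cw^\varepsilon$ for a further time $(1-\varepsilon)\ln(1/w)/(\lambda_1+\varepsilon)$. Transmitting at that moment gives $\Lambda_N^{\rm eq}\le\lambda_1$.

\textit{Proof of (iii).} Any policy becomes a policy with single-sample packets if we transmit at the start of each hold. This multiplies its rate by at most $N$. Single-sample packets are equally spaced, so (ii) applies.

\textit{Proof of (iv).} The idea is that a long hold wastes the contraction of the stable modes, because a second disturbance can excite them again. Put $\eta=\beta/(8S_q)$. Since $S_k>0$, we have $\eta<1/8$.

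Cut the holds off at time $t$, and let $[a,b]$ be the last hold with $a\le\eta b$. It exists because the first hold starts at $0$. Every later hold $[a',b']$ has $a'>\eta b'$, so
\begin{equation}\label{long}
b\ge\eta^{N-1}t .
\end{equation}
Apply Lemma~\ref{growth}(iii) with $\theta=\eta^N$. For every disturbance, all windows in $[2\eta b,7b/8]$ are quiet. Let $s_0$ and $s_1$ be the first multiples of $p$ that are at least $2\eta b$ and $b/2$, respectively. For large $t$, the interval $[s_0,s_1+p]$ is a union of quiet windows. Take the disturbance of Lemma~\ref{yom} for these two times. With $Q=\Phi(s_1,s_0)$ and $P=\Phi(t,s_1)$,
\[
\|P\|\le W,\qquad\|PQ\|\le W .
\]

Note that $q$ is a gap index and $q<k$. Choose an orthonormal basis $v_1,\dots,v_k$ of $QE_k^+$ whose first $q$ vectors span $QE_q^+$. Put $z=v_1\wedge\dots\wedge v_k$. By Lemma~\ref{growth}(i) with $j=k$, we have $z\in\mathcal C_k$. Lemma~\ref{growth}(ii) then gives
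\[
\|\wedge^kPz\|\ge e^{S_k(t-s_1)-\varepsilon t}.
\]
The vector $v_1\wedge\dots\wedge v_q$ is a unit multiple of $\wedge^qQ\zeta_q$. So Lemma~\ref{growth}(i) with $j=q$ gives
\begin{align*}
\|\wedge^kPz\|&\le\frac{\|\wedge^q(PQ)\zeta_q\|}{\|\wedge^qQ\zeta_q\|}\,\|P\|^{k-q}\\
&\le W^ke^{-S_q(s_1-s_0)+\varepsilon t}.
\end{align*}
Comparing the two estimates, we obtain
\begin{align*}
k\ln W&\ge S_kt+\beta s_1-S_qs_0-2\varepsilon t\\
&\ge S_kt+\beta b/4-S_qp-2\varepsilon t .
\end{align*}
Together with \eqref{long} and Lemma~\ref{rounds}, this proves (iv).
\end{IEEEproof}

\begin{myrem}[\textit{Effect of the triggering rule}]
Algorithm~1 transmits periodically, while the lower bounds allow continuous monitoring. The limit $\Lambda_+$ and the orders in $N$ are therefore the same for periodic, self-triggered and event-triggered transmission. By (ii), it is the timing of the samples within a packet that can change them.
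\end{myrem}

\section{Examples}
\subsection{Single-input case}
Consider a pendulum to be held at an angle $\vartheta\in(0,\pi/2)$ from the upright position:
\[
\dot x_1=x_2,\qquad\dot x_2=\sin(\vartheta+x_1)-\sin\vartheta-bx_2+u .
\]
Let $0<|b|<2$ and $u_{\max}\ge1$. Let $\X$ be any bounded open set containing the segment $[0,\pi-\vartheta]\times\{0\}$, and let $F$ be a positive definite quadratic form. Then
\[
\lambda_{1,2}=\tfrac12\big(-b\pm\sqrt{b^2+4\cos\vartheta}\big),\qquad\lambda_1>0>\lambda_2,
\]
and Assumption~\ref{as1} holds.

In the eigenbasis, the two off-diagonal entries of $Y$ in \eqref{lift} have the distinct rates $\pm(\lambda_1-\lambda_2)$. Each is driven by $\pm\xi_1\sin\vartheta/(\lambda_1-\lambda_2)$. They form a controllable system with input $\xi_1$, and the input $v$ assigns $\ddot\xi_1$ freely. This gives Assumption~\ref{as2}. Along the drift, the energy $x_2^2/2+\cos(\vartheta+x_1)+x_1\sin\vartheta$ has derivative $-bx_2^2$. Remark~\ref{remchain}, applied to the energy or its negative, gives Assumption~\ref{as3}.

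Every point of the segment is an equilibrium for an input in $(-1,1)$, with controllable linearization. By local steering and connectedness, a loop can travel to the hanging position, wait there for any time $s$, and return. Its monodromy is $M_2e^{A's}M_1$, where $A'$ has nonreal eigenvalues because $|b|<2$. After half a period, $e^{A's}$ is a negative multiple of $I$. So $\mu_1$ vanishes for some $s$. Hence $k=2$ and $\Lambda=-b/2$.

For positive damping $b$, the best interval is therefore of order $N\ln(1/w)$. For negative damping, its leading coefficient approaches $2/|b|$ exponentially fast in $N$ and never reaches it. For example, let $\vartheta=\pi/3$ and $b=-0.1$. Equally spaced packets give at best about $1.32\ln(1/w)$, while Algorithm~1 approaches $20\ln(1/w)$.

\subsection{Multi-input case}
With two or more strong inputs, the exchange index is generically maximal.

\begin{myprop}
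Suppose that the pairs $(h(0),Dh(0))$, with $h$ in the Lie algebra generated by $g_1,\dots,g_m$, span $\R^n\times\R^{n\times n}$. Then, for any $\X$ and all large $u_{\max}$, we have $k=n$ and $\Lambda=(\tr A)/n$. For $m\ge2$, the hypothesis holds for an open dense set of Taylor coefficients of $g$ at $0$, up to a fixed finite order.
\end{myprop}
\begin{IEEEproof}
Lift $g_i$ to the field $(g_i(x),Dg_i(x)\Phi)$ on the product of a small open ball in $\X$ and the matrices of positive determinant. Lifting preserves Lie brackets, so the lifted fields are bracket generating. By Chow's theorem, these fields and their negatives form a controllable family. In such a family, any two points are joined by a concatenation of flows whose derivative with respect to the durations is onto \cite{sussmann}.

Join $(0,I)$ in this way to $(0,M)$, where $M$ is monomial with positive determinant and its pattern is an $n$-cycle. Scale the inputs by $u_{\max}$ and the durations by $1/u_{\max}$. The drift is then a $C^1$-small perturbation, so nearby durations still reach $(0,M)$. Thus $M\in\Gamma$. Since $\mu_j(M)=0$ for all $j<n$, we get $k=n$.

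For the last claim, take $g_1=e_1$ and $g_2=\sum_jx_1^{3j}h_j$, where the $h_j$ enumerate the fields $e_a$ and $x_be_a$. The first-order jet of $\operatorname{ad}_{g_1}^{3j}g_2$ at $0$ is a nonzero multiple of that of $h_j$. The determinant formed from these jets is a polynomial in finitely many Taylor coefficients of $g$. It is nonzero in this example, hence on an open dense set.
\end{IEEEproof}

\section{Conclusion and Future work}
We studied the longest sustainable transmission interval as a function of the packet size, for small disturbances and a small average cost. Under Assumptions~\ref{as1}--\ref{as3}, the sign of $\lambda_1+\dots+\lambda_k$ decides whether the interval grows linearly in $N$ or saturates exponentially fast. Equally spaced samples never improve on the value predicted by the linearization.

The estimates determine the order in $N$ when $\Lambda\le0$, and the exponential scale of $\Lambda_N-\Lambda$ when $\Lambda>0>\lambda_k$. They do not determine the best constants. When $\lambda_1>\lambda_k\ge0$, we have not decided whether a finite $N$ attains the limit. Plants whose drift returns to the equilibrium, and stochastic disturbances, also remain to be studied.

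\appendix
\noindent\textit{(Proof of Lemma~\ref{yom})}: Fix $h\in(0,1]$ with $e^{Lh}\le3/2$. For $a=(a^0,a^1)\in[0,1]^n\times[0,1]^n$, use the disturbance
\[
d_a=\frac{w}{2\sqrt n}\big(a^0\mathbf 1_{[s_0,s_0+h]}+a^1\mathbf 1_{[s_1,s_1+h]}\big).
\]
Along its trajectory,
\[
\frac{\partial x(t)}{\partial a^i}=\frac{w}{2\sqrt n}\,\Phi(t,s_i)\int_{s_i}^{s_i+h}\Phi(s_i,s)\,{\rm d}s .
\]
The integral differs from $hI$ by at most $h/2$. So both norms $\|\Phi(t,s_i)\|$ are at most $C/w$ times the sum of the norms of the $2n$ partial derivatives of $x(t)$. By Fubini's theorem, it suffices to prove the following claim: when one coordinate of $a$ varies and the others are fixed, $x(t)$ traces a curve of length at most $Ce^{\varepsilon t/2}$.

We use the one-dimensional form of the argument in \cite{yomdin}. Let the varying coordinate belong to $a^i$. At time $s_i+h$, the curve of states has bounded derivatives of each order. From then on it is transported by flow maps that do not depend on this coordinate. Divide the remaining time into steps of length $p\ge1$ and a shorter final piece. Fix an integer $r\ge2$ and $\rho>0$. The numbers $r,p,\rho$ are local to this proof and are chosen below.

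A \textit{small arc} is the restriction of the current curve to a parameter interval such that, after affine reparametrization to $[0,1]$, its derivatives of orders $1,\dots,r$ are at most $\rho$. The initial curve is covered by a number of small arcs depending only on $r$, $\rho$ and the plant.

The flow map of one step has first derivative at most $e^{Lp}$, and its derivatives up to order $r$ are bounded in terms of $p$ and $r$. Choose $\rho$ small in terms of $p$ and $r$. By the chain rule, the image of a small arc then has derivatives of orders $1,\dots,r$ at most $e^{Lp}\rho+O(\rho^2)\le2e^{Lp}\rho$. We cover this image in one of two ways.
\begin{enumerate}
\item[(a)] The whole image is covered by at most $3e^{Lp}$ small arcs. It suffices to cut it into equal parts.
\item[(b)] The part of the image in $\B(\rho)$ is covered by at most $C_re^{Lp/r}$ small arcs, where $C_r\ge1$ depends only on $r$ and $n$.
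\end{enumerate}
To prove (b), cut into $\lceil(2e^{Lp})^{1/r}\rceil$ equal parts. On each reparametrized part, the $r$th derivative is at most $\rho$. The part thus differs from its Taylor polynomial $P$ of degree $r-1$ by at most $\rho$, together with all derivatives up to order $r$. The parameters mapped into $\B(\rho)$ lie in $\{\|P\|\le2\rho\}$, which is a union of at most $r$ intervals. On each of these, after reparametrization, the derivatives of $P$ are at most $C_r\rho$ by equivalence of norms on polynomials. One more subdivision gives (b).

The speed of the state is bounded. So a step that ends outside $\B(\rho)$ costs at least some $c_\rho>0$. By safety, each trajectory has at most $\gamma t/c_\rho$ such steps. There are at most $2^{t/p}$ possible sets of them. For each set, use (a) at its steps and (b) at the others. The entire curve at the end of the last step is then covered by at most
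\[
C\exp\Big(t\Big[\frac Lr+\frac{\ln(2C_r)}p+\frac{\gamma}{c_\rho}\ln(3e^{Lp})\Big]\Big)
\]
small arcs. Choose $r$, then $p$, then $\rho$, and then $\gamma$, so that the bracket is at most $\varepsilon/2$. Each small arc has length at most $\rho$, and the final piece multiplies lengths by at most $e^{Lp}$. This proves the claim and the lemma.

\end{document}
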